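# The Price of Decentralized Learning in Linear-Quadratic Systems: A Regret Trichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

A single agent can learn to control an unknown linear-quadratic (LQ) system with regret $\tilde O(\sqrt T)$, and the same rate is known for several special multi-agent systems. We show that this rate fails in general, and we determine what replaces it. We consider stable systems coupled along a directed graph, where each agent observes only its own state. The benchmark is the best decentralized policy with polylogarithmically bounded inputs, which may be nonlinear and have unlimited memory. Up to logarithmic factors, the minimax regret is $\sqrt T$ if the graph has no edges, $T^{2/3}$ if it has edges and each lies on a directed cycle, and $T$ otherwise. The $T^{2/3}$ lower bound is caused by decentralized learning itself. On our hard instances, agents that pool their data achieve $O(\sqrt T)$ regret, but this rate requires exchanging $\Omega(T)$ bits. We also show that the unrestricted optimal average cost can be learned exactly when every edge lies on a cycle.

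## 1 Introduction

In power networks, vehicle formations and robot teams, several controllers act on one plant and each sees only part of it. When the plant is unknown, the data needed to identify it are scattered among the controllers. Multi-Agent Reinforcement Learning (MARL) often avoids this difficulty by centralized training, in which one learner receives all the data. A basic question is how much is lost without such a learner.

Asghari, Ouyang and Nayyar (2020) studied this question through regret in LQ systems. Their systems are dynamically decoupled, and the state of every unknown system is sent to all agents. Each agent can then run a copy of one single-agent learner, which gives $\tilde O(\sqrt T)$ regret.

Coupled dynamics change the problem in two ways. Agents can signal through the plant, so learning may be possible with no communication links. Signaling also makes the control problem nonconvex, and its solution can be nonlinear (Witsenhausen, 1968). We prove three results for this setting.

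1. Decentralized learning can be polynomially harder than centralized training. With $b\le T$ free bits of delayed communication, the minimax regret is $\Omega(\min\{T^{2/3},T/\sqrt{1+b}\})$, although pooled data give $O(\sqrt T)$ on the same instances (Theorem 2).
2. If every edge of the coupling graph lies on a directed cycle, an algorithm with no communication links has regret $\tilde O(T^{2/3})$ (Theorem 3).
3. For every coupling graph, the minimax regret exponent is $1/2$, $2/3$ or $1$ (Theorem 1).

**Related work.** The single-agent rate is $\tilde\Theta(\sqrt T)$ (Abbasi-Yadkori and Szepesvári, 2011; Mania et al., 2019; Simchowitz and Foster, 2020). Ye et al. (2022) obtain $\tilde O(\sqrt T)$ regret for partially nested information, and for more general patterns against a suboptimal linear controller. Their model is fitted by least squares to the trajectory of the whole state. Other exponents arise when a single agent cannot observe the state (Liu, 2026), whereas our agents jointly observe it exactly. For one tabular model of asymmetric information, Xu et al. (2026) prove a $T^{2/3}$ upper bound and leave lower bounds open. We know of no earlier polynomial separation between decentralized learning and centralized training in LQ control.

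Our lower bound combines two known ideas. The first is that linear maps are optimal for sending a Gaussian variable over a Gaussian channel (Bansal and Başar, 1987). The second is that estimating a correlation to accuracy $\alpha$ takes $\Omega(\alpha^{-2})$ bits of interaction (Hadar et al., 2019, building on Liu et al., 2017). We follow the outline of Hadar et al., but prove a version for data generated in closed loop.

Communication through actions is used by Boursier and Perchet (2019) in bandits and by Chen and Gündüz (2026) in LQ control. The same three exponents appear in partial monitoring (Bartók et al., 2014).

**Notation.** Superscripts index agents and matrix blocks. We write $D$ for relative entropy, $I(\cdot\,;\cdot)$ for mutual information and TV for total variation distance. Constants $C$ may change from line to line and depend only on the parameters $N,\kappa,q$ below. The notation $\tilde O$ also hides powers of $\log T$. Throughout, $T$ is sufficiently large.

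## 2 Problem Formulation

There are $N$ agents, and agent $i$ has state $x^i_t$ and input $u^i_t$. The stacked vectors satisfy
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_0=0,\qquad c_t=x_t^\top Qx_t+u_t^\top Ru_t,$$
where the $w_t$ are i.i.d. $\mathcal N(0,\mathbf I)$. A policy has the form $u_t^i=\pi_t^i(\omega,x^i_{0:t})$, where $\omega$ is a shared random seed. The cost $c_t$ is not observed.

Let $G$ be a directed graph on the agents, without loops.

**Assumption 1.** For a known constant $\kappa$:

- (a) The dimensions of $x_t$ and $u_t$ are at most $\kappa$. Moreover, $\|A^t\|\le\kappa(1-1/\kappa)^t$ for all $t$, $\|B\|\le\kappa$, and $\kappa^{-1}\mathbf I\preceq Q,R\preceq\kappa\mathbf I$.
- (b) If $i\ne j$ and $i\to j$ is not an edge, then $A^{ji}=0$ and $B^{ji}=0$.
- (c) If $i\to j$ is an edge, then $\|[A^tB]^{ji}\|\ge1/\kappa$ for some $0\le t\le\kappa$.

Part (c) says that every edge carries some influence. The cost may couple any two agents.

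### 2.1 The optimal multi-agent linear-quadratic problem

For a known model $\theta=(A,B)$, let
$$J(\theta)=\inf_\pi\limsup_{H\to\infty}\frac1H\sum_{t<H}\mathbb E c_t .$$
A policy is *$U$-bounded* if $|u_t|\le U$ always. Let $J_U(\theta)\ge J(\theta)$ be the infimum over $U$-bounded policies. We fix any $q\ge1$ and take $U=(\log T)^q$.

### 2.2 The multi-agent reinforcement learning problem

The agents know $G,\kappa,Q,R,T$ and the dimensions, but not $\theta$. Their own inputs are unconstrained. Define
$$\mathrm{Reg}(T)=\sum_{t<T}\mathbb Ec_t-TJ_U(\theta),\qquad \mathrm{Reg}_\infty(T)=\sum_{t<T}\mathbb Ec_t-TJ(\theta).$$
Since $\mathrm{Reg}\le \mathrm{Reg}_\infty$, our lower bounds hold for both. The minimax regret $\mathrm{Reg}^*(T,G)$ is $\inf_\pi\sup_\theta \mathrm{Reg}(T)$ under Assumption 1, for the worst admissible dimensions and cost matrices.

## 3 An Auxiliary Discounted Problem

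An optimal decentralized policy has no known structure, and a model error might disturb its memory forever. Our algorithm therefore restarts its policy at random times. This leads to a discounted problem.

Let $V_\gamma(\theta)$ be the infimum of $\sum_t(1-\gamma)^t\mathbb Ec_t$ over $2U$-bounded policies. Policies without a seed suffice. For such a policy, let $W_t(x_{0:t})$ be the expected discounted cost from time $t$ onward, given the joint history. Both lemmas below use only Assumption 1(a).

**Lemma 1.** There is a constant $C_0$ such that $W_t\ge V_\gamma(\theta)-C_0U^2$ for every such policy and every history. Moreover, for every $H$,
$$\frac1H\sum_{t<H}\mathbb Ec_t\ge\gamma V_\gamma(\theta)-CU^2\Big(\gamma+\frac1{\gamma H}\Big).$$

The next lemma says that doubling the restart rate absorbs a small model error.

**Lemma 2.** Let $T^{-1/3}\le\gamma\le2T^{-1/3}$. Let $\pi$ be a $2U$-bounded policy without a seed whose discounted cost is at most $V_\gamma(\theta)+1$. Run it on
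$$x_{t+1}=Ax_t+Bu_t+d_t+w_t,\qquad x_0=0,$$
where $x_t,d_t$ are adapted to a filtration $(\mathcal F_t)$ and $w_t\sim\mathcal N(0,\mathbf I)$ is independent of $\mathcal F_t$.

Let $\chi_0\ge\chi_1\ge\cdots$ be adapted indicators, and let $k,L=\tilde O(1)$. Suppose that $\chi_t=1$ implies $|x_t|\le L$ and $|d_t|\le\delta_t$, for deterministic numbers with $\sum_{t<k}\delta_t^2\le1/\log T$ and $\delta_t=LT^{-1/3}$ for $t\ge k$. Then
$$2\gamma\sum_{t\ge k}(1-2\gamma)^{t-k}\,\mathbb E[\chi_tc_t]\le\gamma V_\gamma(\theta)+\tilde O(T^{-1/3}).$$

The agents cannot reset the plant to zero at a restart. Instead they fade it into a *virtual plant* that does start at zero. Count time from the restart. Given a model $(\hat A,\hat B)$, gains $0=h_0<h_1\le h_2\le\dots\le1$, and standard Gaussian vectors $w'_t$ drawn from the seed, set $x_0'=0$ and
$$x'_{t+1}=\hat Ax'_t+\sqrt{1-h_{t+1}^2}\,w'_t,\qquad \tilde x_t=h_tx_t+x_t',\qquad u_t=\tilde u_t/h_{t+1}.\tag{1}$$
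Here $\tilde u_t$ is the output of the policy on the history $\tilde x_{0:t}$. Each agent can compute its own components. Substitution gives $\tilde x_0=0$ and
$$\tilde x_{t+1}=\hat A\tilde x_t+\hat B\tilde u_t+d_t+\tilde w_t,\qquad d_t=(h_{t+1}A-h_t\hat A)x_t+(B-\hat B)\tilde u_t,\tag{2}$$
where $\tilde w_t=h_{t+1}w_t+\sqrt{1-h_{t+1}^2}\,w'_t$ is standard Gaussian and independent of the past.

## 4 Main Results

We assume that $\kappa$ exceeds a constant depending only on $N$, so that our examples satisfy Assumption 1.

**Theorem 1.** For every directed graph $G$,
$$\mathrm{Reg}^*(T,G)=\begin{cases}\tilde\Theta(\sqrt T)&\text{if $G$ has no edges},\\ \tilde\Theta(T^{2/3})&\text{if $G$ has edges and each lies on a directed cycle},\\ \Theta(T)&\text{otherwise.}\end{cases}$$

The middle case follows from Theorems 2 and 3. The other two are simpler and are proved in Appendix E.

**Remark 1.** Asghari et al. (2020) give a linear lower bound for decoupled systems. Their example has no noise, a nonzero initial state and a pole tending to one, so it does not conflict with the first case.

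### 4.1 Decentralized learning is harder than centralized training

For the lower bound we also give the agents a free *side channel*. On a schedule fixed in advance, they may broadcast $b$ bits in total, each arriving two steps after it is sent. In our instances, the delay makes the bits useful for learning but not for real-time control.

**Theorem 2.** Let $G$ have an edge, and let $0\le b\le T$. There are two models satisfying Assumption 1, with the same cost matrices, such that:

- (i) Every policy with a $b$-bit side channel has, on at least one of them,
$$\mathrm{Reg}(T)\ge C^{-1}\min\{T^{2/3},\,T/\sqrt{1+b}\}.$$
- (ii) If all states are broadcast with the same delay, one policy has $\mathrm{Reg}_\infty(T)\le C\sqrt T$ on both.

Thus $O(\sqrt T)$ minimax regret requires $\Omega(T)$ bits.

### 4.2 An algorithm without communication links

If every edge lies on a cycle, then $G$ is a disjoint union of strongly connected components. Each component runs the following algorithm with its own diagonal blocks of $Q,R$ and an independent part of the seed.

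**Algorithm AL-FADE.** Set $n=\lceil T^{2/3}\rceil$, $\gamma=T^{-1/3}$, $k=\lceil U^8\rceil$, and $h_t=\min\{1,U^{-2}+t/k\}$ for $t\ge1$.

1. Draw a fair sign. Multiply all observations and inputs by it throughout.
2. For $n$ steps, apply i.i.d. standard Gaussian inputs drawn from the seed.
3. Clip the resulting data to $[-T,T]$ and round them to multiples of $1/T$. Relay the rounded states to the whole component by input pulses, as described in Appendix D.
4. Compute the least-squares estimate from the rounded data. Let $\hat\theta$ be a nearest model satisfying Assumption 1(a). Choose a $2U$-bounded policy $\hat\pi$ without a seed that attains $V_{2\gamma}(\hat\theta)$ within 1. All agents make these choices by the same rule.
5. Repeat the following episode. Apply zero input for $k$ steps, then run $\hat\pi$ through (1). After each step $t\ge k$ of (1), end the episode with probability $4\gamma$, using the seed.

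**Theorem 3.** If every edge of $G$ lies on a directed cycle, then AL-FADE has $\mathrm{Reg}(T)\le\tilde O(T^{2/3})$, uniformly under Assumption 1. For each fixed instance it also has $\mathrm{Reg}_\infty(T)\le o(T)$.

The linear lower bound in Appendix E uses two fixed instances. We therefore obtain a characterization with no restriction on the benchmark.

**Corollary 1.** An algorithm with $\mathrm{Reg}_\infty(T)\le o(T)$ on every instance exists if and only if every edge of $G$ lies on a directed cycle.

**Remark 2.** Step 4 solves a decentralized planning problem with a known model. We make no claim about its computational cost.

## 5 Proof of Theorem 2

We construct a plant with two signaling conventions that are equally good when a parameter $\alpha$ is zero. The sign of $\alpha$ decides which is better, by $2|\alpha|$ per step. Under either convention, this sign appears only in a correlation between the private data of two agents. Finding it costs order $\alpha^{-2}$, and ignoring it costs order $|\alpha|T$.

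### Step 1: The instances

Suppose $1\to2$ is an edge. Agent 1 has a scalar input $u$ and scalar states $\xi,p,p',m,m'$. Agent 2 has a scalar input $v$ and scalar states $y,o,s$. With each $w$ denoting a separate noise coordinate, let
$$\begin{aligned}&\xi_{t+1}=w,&&p_{t+1}=\xi_t+w,&&p'_{t+1}=p_t+w,\\&m_{t+1}=u_t+w,&&m'_{t+1}=m_t+w,\\&y_{t+1}=u_t+w,&&o_{t+1}=v_t+w,&&s_{t+1}=\alpha(p_t-v_t)+w,\end{aligned}$$
where $|\alpha|\le1/8$.

For every other edge $i\to j$, and for every pair $i=j$, add a *padding channel*. It consists of an input $a^{ij}$ of agent $i$ and a state $r^{ij}_{t+1}=a_t^{ij}+w$ of agent $j$. The cost is
$$\tfrac1{16}(u^2+m^2+m'^2+y^2)+\tfrac12(v^2+o^2)-2op'+3p'^2-2sm'+17s^2+\xi^2+p^2+|a|^2+|r|^2 .$$
This form is positive definite and $A^3=0$, so Assumption 1 holds.

*Round $t$* consists of $(\xi,u)$ at time $t$, $(p,m,y,v)$ at time $t+1$, and $(p',m',o,s)$ at time $t+2$. From now on these variables are indexed by their round. Rounds $1,\dots,n$ are complete, where $n=T-3$ in this section.

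We may assume that the expected total cost is finite. In a complete round, $\mathbb E[op']=\mathbb E[v\xi]$ and $\mathbb E[sm']=\alpha\mathbb E[(\xi-v)u]$. Its expected cost, apart from a term independent of the policy, is therefore
$$\tfrac14\mathbb Eu^2+(1+17\alpha^2)\,\mathbb E(\xi-v)^2-2\alpha\,\mathbb E[(\xi-v)u].\tag{3}$$

For $\sigma=\pm1$, *convention $\sigma$* is the policy $u=\sigma\xi$, $v=\sigma y/2$, $a=0$. It gives (3) the value $\frac34+\frac{17}2\alpha^2-\alpha\sigma$. Let $\ell_\alpha$ be the average cost of the better convention. Clipping its inputs at $U/2$ changes this cost by $O(1/T)$, so
$$J_U\le\ell_\alpha+C/T.\tag{4}$$

### Step 2: The cost of an arbitrary policy

Consider a function $f$, independent standard Gaussians $\xi,w$, and $y=f(\xi)+w$. Define
$$g_f(y)=\mathbb E[\xi\mid y],\qquad\eta=\xi-g_f(y),\qquad\Delta(f)=\tfrac14\mathbb Ef(\xi)^2+\mathbb E\eta^2-\tfrac34 .$$
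Let $\mathsf R_f$ be the law of $(\xi,y)$ under which $y\sim\mathcal N(0,2)$ and $\xi-g_f(y)\sim\mathcal N(0,\frac12)$ are independent. Both this density and the true density have normalizing constant $2\pi$. Hence
$$D(\mathrm{law}(\xi,y)\,\|\,\mathsf R_f)=\mathbb E\big[-\tfrac12\xi^2-\tfrac12w^2+\tfrac14y^2+\eta^2\big]=\Delta(f).\tag{5}$$
In particular $\Delta(f)\ge0$, and equality holds for $f(\xi)=\pm\xi$.

Let $\Gamma(f)=2\mathbb E[\eta f(\xi)]$. Since $\eta$ is orthogonal to $y$,
$$|\Gamma(f)|=\big|\mathbb E[\eta\,(f(\xi)-w)]\big|\le\mathbb E\eta^2+\tfrac14\mathbb E(f(\xi)-w)^2=1+\Delta(f).\tag{6}$$

Now fix a policy. For $t\ge1$, write $u_t=f_t(\xi_t)$, where $f_t$ is determined by the rest of agent 1's information. Define
$$\Delta_t=\Delta(f_t),\qquad\zeta_t=p_t-g_{f_t}(y_t),\qquad e_t=g_{f_t}(y_t)-v_t.$$
For the initial rounds $t=-1,0$, set $\zeta_t=0$ and $e_t=p_t-v_t$. Then $s_t=\alpha\zeta_t+\alpha e_t+w$ in every round.

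Let $\sigma_t$ be $\Gamma(f_t)$ clipped to $[-1,1]$, or zero if $\Delta_t=\infty$. Put
$$\bar\sigma=\frac1n\sum_{t=1}^n\sigma_t,\qquad\mathcal E=\sum_{t=1}^n\Delta_t+\sum_{t=-1}^ne_t^2+\sum_{t=0}^n|a_t|^2 .$$
Note that $\bar\sigma$ is a function of agent 1's information at time $n$, and this function does not depend on $\alpha$.

**Lemma 3.** For every policy, even with a delayed side channel of unlimited capacity,
$$\sum_{t<T}\mathbb Ec_t-T\ell_\alpha\ge\tfrac13\mathbb E\mathcal E+n\big(|\alpha|-\alpha\mathbb E\bar\sigma\big)-15\alpha^2T-C .$$

*Proof.* Let $\mathcal G_t$ be generated by the seed, the noise entering all states up to time $t$ except $\xi_t$, and the noise entering agent 2's states at time $t+1$ except that of $y_t$. Then $f_t$ is $\mathcal G_t$-measurable. Because of the delay, $v_t$ is determined by $\mathcal G_t$ and $y_t$. Thus $\mathbb E[\xi_t\mid\mathcal G_t,y_t]=g_{f_t}(y_t)$, and $e_t$ is orthogonal to $\xi_t-g_{f_t}(y_t)$.

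By (3), the cost of round $t$ exceeds that of the better convention by at least
$$\mathbb E\big[\Delta_t+e_t^2-\alpha\Gamma(f_t)-2\alpha e_tu_t\big]+|\alpha|-9\alpha^2 .$$
By (6), $|\Gamma(f_t)-\sigma_t|\le\Delta_t$. Also $2|\alpha e_tu_t|\le e_t^2/2+2\alpha^2u_t^2$ and $\mathbb Eu_t^2\le3+4\mathbb E\Delta_t$. The excess is therefore at least
$$\tfrac12\mathbb E[\Delta_t+e_t^2]+|\alpha|-\alpha\mathbb E\sigma_t-15\alpha^2.$$
Sum this over $t=1,\dots,n$. The padding channels add at least $\sum_t\mathbb E|a_t|^2-C$ to the excess. The remaining rounds have nonnegative costs, and those of rounds $-1,0$ include $p_t^2+v_t^2/2\ge e_t^2/3$. ∎

### Step 3: Imposing a budget

Fix $K>0$ and modify the policy in two ways.

- Agent 1 uses $f_t(\xi)=\xi$ from the first round in which the running sum of $\Delta_t$ would exceed $K$.
- Each agent sets its padding inputs to zero from the first time their cumulative energy would exceed $K$.

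Let $\mathbb Q_\alpha$ be the law of the process under the modified policy, with the term $\alpha e_t$ deleted from $s_t$. Let $\mathbb P_\alpha$ be the original law. On the history up to time $n$,
$$\mathrm{TV}(\mathbb P_\alpha,\mathbb Q_\alpha)\le\mathbb P_\alpha(\mathcal E>K)+|\alpha|\sqrt K/2 .\tag{7}$$
To see this, use the modified policy but keep the term $\alpha e_t$ as long as $\sum_{j\le t}e_j^2\le K$. This intermediate process agrees with the original one on $\{\mathcal E\le K\}$. Its relative entropy with respect to $\mathbb Q_\alpha$ is at most $\alpha^2K/2$, and Pinsker's inequality gives (7).

### Step 4: Bounding what agent 1 learns

Work under $\mathbb Q_\alpha$. Take the history up to time $n$, together with the remaining $p_t,y_t,s_t$ of rounds $t\le n$. Split these variables into three groups:

- $\Pi$ contains the seed, the side-channel bits, and all states $y$ and $r$;
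- $X$ contains the other states of agent 1;
- $Z$ contains the other states of agent 2.

Agent 1 acts on $(\Pi,X)$, agent 2 on $(\Pi,Z)$, and all other agents on $\Pi$.

**Lemma 4.** $D(\mathbb Q_\alpha^{\Pi,X}\,\|\,\mathbb Q_0^{\Pi,X})\le C\big(\alpha^2(K+b)+n|\alpha|^3\big)$.

The pooled data carry information of order $n\alpha^2$, and the lemma says that agent 1 receives little of it. The proof uses the following inequality, proved in Appendix B.

**Lemma 5.** Let $(S_1,S_2)$ have a density $F_1(s_1)F_2(s_2)e^{\beta s_1s_2}$ on $\mathbb R^2$, with $|\beta|\le1$. Suppose $\Lambda=\sum_{i}D(\mathrm{law}(S_i)\,\|\,\mathcal N(0,1))$ is finite. Then, for an absolute constant $C$,
$$I(S_1;S_2)\ge\tfrac12\beta^2\big(\mathbb ES_1^2+\mathbb ES_2^2-1\big)-C\beta^2(\Lambda+|\beta|).$$

*Proof of Lemma 4.* Write $\zeta=\zeta_{1:n}$, $s=s_{1:n}$ and $\tau^2=3/2$.

*Factorization.* Multiplying the one-step densities shows that, given the seed, the joint density is
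$$F_1(\Pi,X)\,F_2(\Pi,Z)\,\exp\big(\alpha\langle\zeta,s\rangle-\tfrac12\alpha^2|\zeta|^2\big).\tag{8}$$
Here $F_1,F_2$ do not depend on $\alpha$, and $\zeta$ is a function of $(\Pi,X)$. Under $\mathbb Q_0$, the groups $X$ and $Z$ are therefore independent given $\Pi$. The chain rule gives
$$\tfrac12\alpha^2\mathbb E|\zeta|^2=D(\mathbb Q_\alpha\|\mathbb Q_0)\ge D(\mathbb Q_\alpha^{\Pi,X}\|\mathbb Q_0^{\Pi,X})+I(X;Z\mid\Pi).\tag{9}$$
Let $\mathcal C_t=(\Pi,\zeta_{1:t-1},s_{t+1:n})$. By data processing and the chain rule,
$$I(X;Z\mid\Pi)\ge I(\zeta;s\mid\Pi)\ge\sum_{t=1}^nI(\zeta_t;s_t\mid\mathcal C_t).\tag{10}$$
Once $\mathcal C_t$ is fixed, each factor $e^{\alpha\zeta_js_j}$ with $j\ne t$ in (8) involves only one agent's remaining variables. Hence the conditional density of $(\zeta_t/\tau,s_t)$ has the form required by Lemma 5, with $\beta=\alpha\tau$. Let $\Lambda_t$ be the corresponding value of $\Lambda$.

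*A Gaussian reference law.* Generate the variables in time order, except that for $t\ge1$ the pair $(\xi_t,y_t)$ is drawn jointly, after the other states of time $t$. Define a law $\mathbb M$ by three changes: draw this pair from $\mathsf R_{f_t}$, make all states $r$ and $s$ pure noise, and replace the side-channel bits by fair coins.

Under $\mathbb M$, the vector $(\zeta/\tau,s)$ is standard Gaussian and independent of $\Pi$. By (5), the budgets, and $\mathbb E\zeta_t^2\le2+\mathbb E\Delta_t$,
$$K':=D(\mathbb Q_\alpha\|\mathbb M)\le K+\tfrac12NK+b\log2+\tfrac12\alpha^2\mathbb E|\zeta|^2\le C(K+b+\alpha^2n).$$
Convexity of relative entropy and the chain rule give
$$\sum_t\mathbb E D\big(\mathrm{law}(\zeta_t/\tau\mid\mathcal C_t)\,\|\,\mathcal N(0,1)\big)\le\mathbb ED\big(\mathrm{law}(\zeta/\tau\mid\Pi,s)\,\|\,\mathcal N(0,\mathbf I)\big)\le K'.$$
The same bound holds for $s$, using the chain rule in reverse order. Thus $\sum_t\mathbb E\Lambda_t\le2K'$.

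*Cancellation.* Apply Lemma 5 to each term of (10). Since $\mathbb Es_t^2\ge1$,
$$I(X;Z\mid\Pi)\ge\tfrac12\alpha^2\mathbb E|\zeta|^2-C\alpha^2K'-Cn|\alpha|^3 .$$
The first term cancels the left side of (9), which proves the lemma. ∎

### Step 5: Completing the proof

For a small constant $c_*>0$, let
$$\alpha=c_*\min\{T^{-1/3},(1+b)^{-1/2}\},\qquad K=c_*/\alpha^2.$$
The two models have parameters $\pm\alpha$.

Suppose that a policy has regret at most $\alpha T/10$ on both. By (4) and Lemma 3, for large $T$,
$$\mathbb E_{\alpha}\bar\sigma\ge\tfrac34,\qquad\mathbb E_{-\alpha}\bar\sigma\le-\tfrac34,\qquad\mathbb E_{\pm\alpha}\mathcal E\le\alpha T .$$
Markov's inequality gives $\mathbb P_{\pm\alpha}(\mathcal E>K)\le c_*^2$. By (7), Lemma 4 and Pinsker's inequality, both laws of $\bar\sigma$ are within $C\sqrt{c_*}$ in total variation of its law under $\mathbb Q_0$. Since $|\bar\sigma|\le1$, this is a contradiction for small $c_*$. Part (i) follows.

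For (ii), both agents know rounds $1,\dots,t-4$ at time $t$. In round $t$ they use the convention given by the sign of $\sum_{j=1}^{t-4}(p_j-\xi_j)s_j$, breaking ties by $+1$. Given the earlier rounds, each summand has mean equal to the true parameter and bounded variance. The sign is therefore wrong with probability at most $C/(\alpha\sqrt t)$, and a wrong sign costs $2\alpha$.

The total expected cost is at most $T\ell_\alpha+C\sqrt T$. Letting the horizon tend to infinity in Lemma 3 gives $J\ge\ell_\alpha-15\alpha^2$. Since $\alpha^2T\le T^{1/3}$, part (ii) follows. ∎

## 6 Conclusion

For stable coupled LQ systems with local state observations, the coupling graph determines the minimax regret exponent. Feedback cycles make learning possible without communication links, but they do not recover the single-agent rate. The reason is that a choice between signaling conventions can depend on a correlation that no agent sees alone.

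The lower bounds hold against linear policies. The $T^{2/3}$ upper bound is proved against policies with polylogarithmic inputs, and against unrestricted policies we prove only $o(T)$. Closing that gap remains open, as does the extension to unstable plants.

# Appendix

**Outline.** Appendix A lists standard inequalities. Appendix B proves Lemma 5, and Appendix C proves Lemmas 1 and 2. Appendix D proves Theorem 3, and Appendix E completes Theorem 1.

## A Preliminaries

Let $w$ be standard Gaussian.

**(P1) Entropy inequality.** $\mathbb E\phi(S)\le D(\mathrm{law}(S)\|\mathrm{law}(w))+\log\mathbb Ee^{\phi(w)}$.

**(P2) Hanson–Wright inequality.** With probability at least $1-2e^{-z}$,
$$|w^\top Mw-\operatorname{tr}M|\le C(\|M\|_F\sqrt z+\|M\|z).$$

**(P3) Gaussian Harnack inequality** (cf. Wang, 1997). For $\phi\ge0$ and $0<\lambda<1$,
$$\mathbb E\big[\phi(w+d)^{1-\lambda}\big]\le e^{|d|^2/(2\lambda)}\big(\mathbb E\phi(w)\big)^{1-\lambda}.$$
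This is Hölder's inequality applied to $\phi(w)^{1-\lambda}e^{d^\top w-|d|^2/2}$.

## B Proof of Lemma 5

Assume $\beta\neq0$, and put $\varepsilon=\Lambda+|\beta|$. By (P1) with $\phi(s)=s^2/4$, we have $\mathbb ES_i^2\le C(1+\varepsilon)$. The claim is thus trivial unless $\varepsilon$ is below a small absolute constant, which we now assume.

### Step 1: Moments

Let $L=|\beta|^{-1/2}$ and $M=1+L\Lambda$, so that $|\beta|M^2\le2\varepsilon$. Apply (P1) to the functions
$$\pm\sqrt\varepsilon\,s,\qquad\pm\sqrt\varepsilon\,(s^2-1),\qquad\tfrac14s^2\mathbf 1_{|s|>L},\qquad\tfrac1{4L}|s|^3\mathbf 1_{|s|\le L}.$$
The last one is at most $s^2/4$, so its Gaussian log-moment is at most $C/L$. We obtain
$$|\mathbb ES_i|+|\mathbb ES_i^2-1|\le C\sqrt\varepsilon,\qquad\mathbb E[S_i^2;|S_i|>L]\le C\varepsilon,\qquad\mathbb E[|S_i|^3;|S_i|\le L]\le CM.$$
For the box $\mathcal B=[-L,L]^2$, these bounds give $\mathbb P(\mathcal B^c)\le C\varepsilon/L^2$ and $\mathbb E[S_i^2;\mathcal B^c]\le C\varepsilon$. Conditioning on $\mathcal B$ therefore changes the first two moments by $O(\varepsilon)$.

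Let $\mu$ be the conditioned law. Let $\nu=\nu_1\otimes\nu_2$ be the probability measure on $\mathcal B$ with density proportional to $F_1F_2$. With $\psi=\beta s_1s_2$, we have $|\psi|\le1$ and $d\mu/d\nu=e^\psi/\mathbb E_\nu e^\psi\in[e^{-2},e^2]$. Consequently,
$$\mathbb E_\nu S_i^2\le C,\qquad\mathbb E_\nu|S_i|^3\le CM,\qquad|d\mu/d\nu-1|\le C|\beta|(1+|s_1s_2|).$$
The first two moments under $\mu$ and $\nu$ thus differ by at most $C|\beta|M\le C\varepsilon$. Hence
$$\mathbb E_\nu S_i=O(\sqrt\varepsilon),\qquad\mathbb E_\nu S_i^2=\mathbb ES_i^2+O(\varepsilon)=1+O(\sqrt\varepsilon).\tag{11}$$

### Step 2: Expansion of the mutual information

Since $\nu$ is a product measure,
$$I_\mu(S_1;S_2)=D(\mu\|\nu)-D(\mu_1\|\nu_1)-D(\mu_2\|\nu_2).$$
Taylor expansion gives $D(\mu\|\nu)=\frac12\mathrm{Var}_\nu\psi+O(\mathbb E_\nu|\psi|^3)$. The remainder is at most $C|\beta|^3M^2\le C\beta^2\varepsilon$. By (11),
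$$\mathrm{Var}_\nu\psi=\beta^2\big(\mathbb ES_1^2+\mathbb ES_2^2-1+O(\varepsilon)\big).$$

The density $d\mu_1/d\nu_1$ at $s$ is a bounded constant times
$$\mathbb E_\nu e^{\beta sS_2}=1+O(|\beta s|\sqrt\varepsilon+\beta^2s^2).$$
Bound relative entropy by the variance of this density, and use $s^4\le s^2/|\beta|$ on the box. This gives $D(\mu_1\|\nu_1)\le C\beta^2\varepsilon$. The same holds for $\mu_2$.

Finally, conditioning on the two indicators $\mathbf 1_{|S_i|\le L}$ cannot increase mutual information, because each is a function of one variable. Therefore $I(S_1;S_2)\ge\mathbb P(\mathcal B)I_\mu(S_1;S_2)$, and the lemma follows. ∎

## C Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Fix the history up to time $t$, and write $x_{t+j}=A^jx_t+x_j^0$. With that history treated as a constant, the continuation is a decentralized $2U$-bounded policy for the plant $x^0$, which starts at zero. Its discounted cost on that plant is at least $V_\gamma$. Since $|\mathbb Ex_j^0|\le CU$ and $\sum_j|A^jx_t|\le C|x_t|$,
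$$W_t\ge V_\gamma+|x_t|^2/\kappa-CU|x_t|\ge V_\gamma-C_0U^2 .$$
Summing $\mathbb Ec_t=\mathbb EW_t-(1-\gamma)\mathbb EW_{t+1}$ gives
$$\sum_{t<H}\mathbb Ec_t=W_0-\mathbb EW_H+\gamma\sum_{t=1}^H\mathbb EW_t.$$
The second claim follows because $\mathbb EW_H\le CU^2/\gamma$. ∎

**Proof of Lemma 2.** Evaluate the unperturbed functions $W_t$ along the perturbed trajectory. Put
$$\underline V=V_\gamma-C_0U^2-1,\qquad Y_t=W_t-\underline V,\qquad\rho=\gamma\underline V.$$
Since $1/C\le\gamma V_\gamma\le C$, we have $0\le\rho\le C$. Lemma 1 gives $Y_t\ge1$. Also $Y_0\le CU^2$, and $Y_t\le C(L^2+U^2/\gamma)\le T$ when $\chi_t=1$.

If $d_t$ were zero, the conditional mean of $(1-\gamma)Y_{t+1}$ would be $Y_t+\rho-c_t$. Thus, when $\chi_t=1$, (P3) and concavity give
$$\begin{aligned}(1-\gamma)e^{-\delta_t^2/(2\lambda)}\,\mathbb E[Y_{t+1}^{1-\lambda}\mid\mathcal F_t]&\le(Y_t+\rho-c_t)^{1-\lambda}\\&\le Y_t^{1-\lambda}+\rho-(1-\lambda)T^{-\lambda}c_t.\end{aligned}\tag{12}$$

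For $t<k$, take $\lambda=1/\log T$. Multiply (12) by $\chi_t\ge\chi_{t+1}$, drop the last term and iterate. This gives $\mathbb E[\chi_kY_k^{1-\lambda}]\le C(Y_0+k\rho)$. Since $T^\lambda=e$, it follows that $\mathbb E[\chi_kY_k]=\tilde O(1)$.

For $t\ge k$, take $\lambda=\delta_t^2/\gamma=\tilde O(T^{-1/3})$. The factor on the left of (12) is then at least $1-2\gamma$. Telescoping gives
$$(1-\lambda)T^{-\lambda}\sum_{t\ge k}(1-2\gamma)^{t-k}\mathbb E[\chi_tc_t]\le\mathbb E[\chi_kY_k]+\frac{\rho}{2\gamma}.$$
Multiply by $2\gamma$ and use $(1-\lambda)T^{-\lambda}=1-\tilde O(T^{-1/3})$. ∎

## D Proof of Theorem 3

### Step 1: Reduction to one component

Take any $U$-bounded policy and fix its seed. The components are then independent. Subtracting the means of all states and inputs gives a decentralized $2U$-bounded policy. Its expected cost is no larger, and its cross terms between components vanish. By Lemma 1,
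$$J_U(\theta)\ge\sum_{\text{components }\mathcal S}\gamma V_\gamma(\theta^{\mathcal S})-\tilde O(T^{-1/3}).$$
Under AL-FADE the components are independent, and the random signs make their means zero. Its cross terms therefore also vanish. It suffices to show that one component, with model $\theta$, has expected cost at most $T\gamma V_\gamma(\theta)+\tilde O(T^{2/3})$.

Call the history *regular* if all vectors $w_t,w_t'$ and all exploration inputs so far have norm at most $U$. It is irregular by time $t$ with probability at most $Cte^{-U^2/C}$.

### Step 2: Signaling and estimation

Bits are sent one at a time along edges, on a fixed schedule. A bit from $i$ to $j$ uses one slot of $k$ steps for each coordinate of $u^i$. To send 1, agent $i$ applies a pulse of size $U^2$ in that coordinate at the start of the slot. All other inputs are zero.

On a regular history, the state apart from the response to the current pulse has norm at most $CU$. By Assumption 1(c), one of the pulses moves $x^j$ by at least $U^2/C$. Agent $j$ therefore decodes correctly by testing whether $|x^j|$ exceeds $U^{3/2}$ during these slots. There are $\tilde O(n)$ bits, so exploration and signaling cost $\tilde O(T^{2/3})$.

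Let $z_t=(x_t,u_t)$ during exploration. By stability, each entry of $\sum_{t<n}z_tz_t^\top$ and $\sum_{t<n}w_tz_t^\top$ is a Gaussian quadratic form with $\|M\|\le C$ and $\|M\|_F\le C\sqrt n$. The first sum has mean at least $(n-1)\mathbf I$, and the second has mean zero. On a regular history, rounding changes the corresponding averages by $\tilde O(1/T)$. Projection at most doubles the error. By (P2), with probability $1-O(1/T)$ all agents hold the same estimate, and
$$\|\hat\theta-\theta\|\le\tilde O(n^{-1/2}).\tag{13}$$

### Step 3: Comparing the two models

Fix an estimate satisfying (13). Take a policy attaining $V_\gamma(\theta)$ within 1 and run it on $\hat\theta$. Apply Lemma 2 with $k=0$, $d_t=(\hat\theta-\theta)z_t$, and $\chi_t$ the indicator of regularity. By Cauchy–Schwarz,
$$\mathbb E[(1-\chi_t)c_t]\le CU^2\sqrt t\,e^{-U^2/C},$$
whose discounted sum is negligible. Hence
$$2\gamma V_{2\gamma}(\hat\theta)\le\gamma V_\gamma(\theta)+\tilde O(T^{-1/3}).\tag{14}$$

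### Step 4: Cost of the episodes

Let $\chi_t$ indicate that (13) holds and that the history is regular. Inputs in an episode are at most $CU^3$. When $\chi_t=1$, the real and virtual states are therefore at most $CU^3$, and the state after the idle steps is at most $CU$. By (2),
$$|d_0|\le C/U,\qquad|d_t|\le CU^{-5}\quad(1\le t<k),\qquad|d_t|\le\tilde O(T^{-1/3})\quad(t\ge k).$$
The squares of the first $k$ bounds sum to at most $C/U^2\le1/\log T$. Thus Lemma 2 applies to the virtual plant, with model $\hat\theta$ and discount rate $2\gamma$.

The idle steps and the first $k$ steps of (1) cost $\tilde O(1)$. Afterwards $u_t=\tilde u_t$ and $x_t=\tilde x_t-x_t'$, where $x'_t$ decays geometrically. The real and virtual costs then differ by $\tilde O(1)$ in total.

By Lemma 2 and (14), the expected sum of $\chi_tc_t$ over one episode, given the past, is at most
$$\frac{\gamma V_\gamma(\theta)}{4\gamma}+\tilde O(1).$$
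The expected number of episodes started before time $T$ is at most $1+4\gamma T$. Their total is thus at most $T\gamma V_\gamma(\theta)+\tilde O(T^{2/3})$.

Finally, $\mathbb Ec_t^2=\tilde O(1)$ and $\mathbb P(\chi_t=0)=O(1/T)$ before time $T$. By Cauchy–Schwarz, the terms $(1-\chi_t)c_t$ contribute $\tilde O(\sqrt T)$. This proves the first claim.

### Step 5: The unrestricted benchmark

The second claim follows once we show that $J_U(\theta)\to J(\theta)$ as $U\to\infty$.

Fix $\varepsilon\in(0,1)$ and a policy with average cost below $J+\varepsilon$. In this step let $k=\lceil H^{2/3}\rceil$. There are arbitrarily large $H$ with
$$\sum_{t<H}\mathbb Ec_t\le H(J+\varepsilon),\qquad\sum_{t<k}\mathbb Ec_t\le Ck,\qquad\mathbb Ec_{H-1}\le C.$$
Let $P=\sum_{t<H}|u_t|^2$. Since $\sum_{j\ge1}2^jH\,\mathbb P(P>2^jH)\le2\mathbb EP\le CH$, some $M=2^jH$ with $j\le\lceil1/\varepsilon\rceil$ satisfies $M\,\mathbb P(P>M)\le C\varepsilon H$.

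*Truncation.* Define a policy on $H+k$ steps. Each agent follows the given policy, but switches permanently to zero input at time $H$. It switches earlier if its cumulative input energy would exceed $M$, or would exceed $H^{5/6}$ before time $k$.

An early switch has probability at most $\mathbb P(P>M)+CH^{-1/6}$. By stability, the total cost $S$ always satisfies $S\le C(M+\sum_t|w_t|^2)$, and the last sum has variance $O(H)$. Therefore
$$\mathbb ES\le H(J+C\varepsilon)+o(H),\qquad\mathbb ES^2\le CM^2 .$$

*Concatenation.* Repeat the truncated policy through (1), with fresh seeds, $\hat\theta=\theta$, and $h_t=\min\{1,1/\ell+t/k\}$ for $t\geq 1$, where $\ell\ge1$ is fixed. The resulting policy has bounded inputs.

Each repetition starts with $\mathbb E|x_0|^4\le C$, because the preceding $k$ inputs are zero. By (2),
$$\sum_t\mathbb E|d_t|^2\le C\ell^{-2}+C(\ell^2H^{5/6}+k)/k^2=C\ell^{-2}+o(1).$$
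By Pinsker's inequality, the virtual trajectory is within $C/\ell+o(1)$ in total variation of the unperturbed one. By stability, its cost also has second moment at most $CM^2$. The two expected costs thus differ by at most $CM\ell^{-1/2}+o(H)$.

The real cost exceeds the virtual cost by at most $C(\ell^2H^{5/6}+k+\sqrt M)=o(H)$ in expectation. The average cost is therefore at most
$$J+C\varepsilon+C2^{1/\varepsilon}\ell^{-1/2}+o(1).$$
Let $H\to\infty$, then $\ell\to\infty$, then $\varepsilon\to0$. ∎

## E The Remaining Cases of Theorem 1

Both lower bounds below use padding channels for the other agents and edges. In both, $\xi$ is a pure-noise state, and clipping the linear comparator costs $O(1/T)$ per step, as in (4).

**An edge on no cycle.** Let $i\to j$ be such an edge. Give agent $i$ an input $u$ and states $\xi$ and $p_{t+1}=\xi_t+w$. Give agent $j$ the state $y_{t+1}=\sigma u_t+w$, with $\sigma=\pm1$ unknown. Use the cost $u^2+\xi^2+y^2-2yp+2p^2$.

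Up to a constant, a round costs $2\mathbb Eu_t^2-2\sigma\mathbb E[u_t\xi_t]$. The policy $u_t=\sigma\xi_t/2$ makes this $-1/2$.

The agents with a directed path to $i$, together with $i$, evolve autonomously and do not include $j$. The law of $(u_t,\xi_t)$ is therefore independent of $\sigma$. For any learner, the round cost averaged over $\sigma$ is nonnegative. One of the two regrets is thus at least $T/2-C$. Zero input gives the matching $O(T)$ bound.

**No edges, upper bound.** By centering as in Appendix D, $J_U$ is at least the sum of the single-agent optimal costs. Each agent draws an independent sign and explores for $\lceil\sqrt T\rceil$ steps. The proof of (13) gives error $\epsilon=\tilde O(T^{-1/4})$ with probability $1-O(1/T)$. The agent then uses the optimal gain of its estimate, switching permanently to zero input if an input would exceed $U^2$.

We use the certainty-equivalence bound of Mania et al. (2019) and Simchowitz and Foster (2020): if $\epsilon\le1/C$, this gain is stabilizing and its average cost exceeds the optimum by at most $C\epsilon^2$.

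Its value matrix then lies between $\mathbf I/\kappa$ and $C\mathbf I$, which gives uniform exponential stability. So the transient costs $\tilde O(1)$, and no switch occurs on a regular history. The exceptional event contributes $\tilde O(\sqrt T)$ by Cauchy–Schwarz. The regret is $\tilde O(\sqrt T)$.

**No edges, lower bound.** We specialize the argument of Simchowitz and Foster (2020). Let agent 1 have states $\xi$ and
$$y_{t+1}=(2+\alpha)\xi_t+(1+\alpha)u_t+w,$$
with cost $u^2+\xi^2+y^2$. Completing the square gives $\mathrm{Reg}(T)\ge2\mathbb ES_\alpha-C$, where
$$S_\alpha=\sum_{t\le T-2}(u_t+k_\alpha\xi_t)^2,\qquad k_\alpha=1+\frac{\alpha}{2+2\alpha+\alpha^2}.$$
Compare the parameters $0$ and $\alpha=T^{-1/4}$. The relative entropy between their trajectories is $\frac12\alpha^2\mathbb E_0S_0$.

Suppose both regrets are at most $c_*\sqrt T$ for a small constant $c_*$. Markov's and Pinsker's inequalities then give $\mathbb P_0(S_0+S_\alpha<\sqrt T/10)\ge1/2$. However,
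$$S_0+S_\alpha\ge\tfrac12(k_\alpha-1)^2\sum_{t\le T-2}\xi_t^2,$$
and the right side divided by $\sqrt T$ tends to $1/8$ in probability. This contradiction completes the proof of Theorem 1. ∎
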